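# Minimax lower bounds in generalized varying-coefficient models with symmetric heavy-tailed contamination

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how far local quasi-likelihood estimation can be protected against symmetric outliers. A coefficient function of smoothness $s$ is estimated at a point. The clean errors have mean zero, a given variance function and a bounded $k$th moment, $k\ge2$, and they may be skewed. When a fraction of them is replaced by outliers from a known regular symmetric density, we find the minimax rate for every such density. For a fixed positive fraction, the usual rate survives if and only if the outliers have finite variance. For power tails of index $0<\nu<2$, including the Cauchy law, we obtain the exact limit of the minimax error probability over a Taylor class. When the outliers are added to the errors, and both laws are unknown and may depend arbitrarily on the covariates, moments beyond order $3+\nu$ are of no help. In that model, with Cauchy-type tails and $s=2$, the optimal rate is $n^{-6/17}$ even for bounded clean errors.

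**Keywords** Generalized varying-coefficient models · Quasi-likelihood · Cauchy contamination · Minimax lower bound · Exact constant

**Mathematics Subject Classification** Primary 62G05; Secondary 62G08, 62G35

## 1 Introduction

The quasi-likelihood of Wedderburn (1974) allows a regression to be fitted from its mean and variance alone. In particular, the errors need not be symmetric. Let $Y$ be a real response with covariates $\mathbf X\in\mathbb R^p$ and $U\in[0,1]$. The generalized varying-coefficient model is

$$Y=\mu+e,\qquad g(\mu)=\sum_{j=1}^p b_j(U)X_j, \tag{1}$$

where $g$ is a known link and $e$ has conditional mean zero and conditional variance $\sigma^2V(\mu)$.

Local likelihood and quasi-likelihood fits were studied by Fan and Chen (1999) and Cai et al. (2000). Zhao et al. (2016) treated (1) with non-exponential family errors having a fourth moment. Their iterative weighted quasi-likelihood (NIWQL) estimator has the usual rate $n^{-s/(2s+1)}$ for coefficients with $s$ derivatives. They reported that it withstands contamination by normal laws and by $t$ laws with five or more degrees of freedom, but not by the Cauchy law. We ask how much of this failure a better estimator could repair.

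Robust regression offers two remedies. If the whole error law is symmetric or of known shape, heavy tails need not affect the rate (Huber 1964; Zhao and Yang 2023). If the whole error law has mean zero and bounded moments, one can truncate at a growing level (Catoni 2012; Sun et al. 2020). Fan et al. (2022) treat both cases, separately, in nonparametric regression. Skewed errors with Cauchy outliers belong to neither case. The robust quasi-likelihood of Cantoni and Ronchetti (2001) needs the clean distribution for its centering term. Minimax theory for arbitrary contamination (Chen et al. 2016; Peng et al. 2026; Li and Neykov 2026) covers a larger model, in which the error does not vanish for a fixed fraction of outliers.

In this paper we obtain three results for the intermediate situation. To our knowledge they are new even for ordinary nonparametric regression.

1. For outliers that replace the errors, Theorem 1 gives the minimax rate for every regular symmetric outlier density and every fraction up to one half. The lower bound holds although both are known.
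2. For a fixed such density with power tails of index $0<\nu<2$, Theorem 2 gives the exact minimax constant over a Taylor class. The quadratic information of quasi-likelihood is replaced by an $L_q$ quantity with $q>2$.
3. For added outliers, with unknown and covariate-dependent laws, Theorem 3 shows that a polynomial loss persists even when the clean errors are bounded.

Several of our tools are classical. The risk criterion is that of Huber (1968). Redescending scores were used against asymmetric tails by Collins (1976). Deriving an estimator from a hardest pair of hypotheses follows Donoho and Liu (1991) and Donoho (1994); for Taylor classes see Sacks and Ylvisaker (1978), Fan (1993) and Armstrong and Kolesár (2018). The main work here is the construction of the least favorable error laws.

Section 2 describes the models and the estimators. The theorems are stated in Sect. 3 and illustrated in Sect. 4. Section 5 contains concluding remarks, and all proofs are in the Appendix.

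## 2 The estimation process

The target is $b_1(u_0)$ for a given $u_0\in(0,1)$. We write $\varphi=g^{-1}$ and $v(\mu)=\sigma^2V(\mu)$. The sample $\{(U_i,\mathbf X_i,Y_i)\}_{i=1}^n$ is independent and identically distributed.

### 2.1 Two contamination models

Fix $k\ge2$ and $M>0$. Let $\mathcal F(\mu)$ be the set of laws on $\mathbb R$ with mean zero, variance $v(\mu)$ and $k$th absolute moment at most $M$. In both models below, the clean law $F\in\mathcal F(\mu)$ is unknown and may depend on $(\mathbf X,U)$ in any measurable way.

**Model R (replacement).** Given the covariates, $e$ has law $(1-\varepsilon)F+\varepsilon G$. The fraction $\varepsilon$ and the symmetric law $G$ are known. We put
$$\tau(T)=\int_{|y|\le T}y^2\,dG(y).$$

**Model A (addition).** Given the covariates, $e=e_0+e_1$ with independent terms. Here $e_0\sim F$, and $e_1$ has an unknown symmetric law, which may also depend on the covariates. For fixed $\varepsilon,\lambda>0$ and $0\le\nu<2$,
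$$P(e_1\ne0\mid\mathbf X,U)\le\varepsilon,\qquad P(|e_1|>y\mid \mathbf X,U)\le\lambda y^{-\nu}\quad(y>0).$$

Fix $s,L>0$, put $m=\lceil s\rceil-1$, and let $\Theta\subset\mathbb R^p$ be compact and convex with nonempty interior. The Taylor class $\mathcal B$ consists of the measurable functions $\boldsymbol b=(b_1,\dots,b_p)^T$ with $\boldsymbol b(u_0)\in\Theta$ and

$$\Big|\boldsymbol b(u)-\boldsymbol b(u_0)-\sum_{l=1}^m \boldsymbol c_l(u-u_0)^l\Big|_\infty\le L|u-u_0|^s$$

for some vectors $\boldsymbol c_l$ with $|\boldsymbol c_l|_\infty\le L$.

### 2.2 The truncated local estimator

Fix an odd function $\chi\in C^3(\mathbb R)$ with $-1/4\le\chi'\le1$, such that $\chi(y)=y$ for $|y|\le1/10$ and $\chi(y)=0$ for $|y|\ge1$. Put $\chi_T(y)=T\chi(y/T)$. For a target accuracy $r$, let

$$h=r^{1/s},\qquad t_i=(U_i-u_0)/h,\qquad Z_i=(1,t_i,\dots,t_i^m)^T\otimes\mathbf X_i .$$

Let $\tilde\xi$ minimize the norm of

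$$S(\xi)=\sum_{|t_i|\le1}Z_i\,\chi_T\{Y_i-\varphi(Z_i^T\xi)\} \tag{2}$$

over $\Xi=\Theta\times[-L,L]^{mp}$. Its first $p$ coordinates, denoted by $\tilde\theta$, estimate $\boldsymbol b(u_0)$. With suitable $r$ and $T$, this estimator attains every rate in the paper.

### 2.3 The reweighted estimator and its implementation

One further step gives the optimal constant. Consider Model R with fixed $\varepsilon>0$, and suppose that $G$ has a fixed density $f$ with

$$\varepsilon f(y)\sim\lambda|y|^{-1-\nu}\quad(|y|\to\infty),\qquad \lambda>0,\quad 0<\nu<2. \tag{3}$$

Define
$$\gamma=\frac{2-\nu}{k-1},\qquad q=2+\gamma,\qquad r=n^{-s/(qs+1)} .$$
With $v=v\{\varphi(\mathbf x^T\theta)\}$, put

$$A_\theta(\mathbf x)=\begin{cases}(1-\varepsilon)(M-v^{k/2}),&k>2,\\(1-\varepsilon)v,&k=2,\end{cases}
\qquad
w_\theta(\mathbf x)=\frac{(k-1)(q-1)(\gamma/q)^{q-1}\varphi'(\mathbf x^T\theta)^q}{\lambda A_\theta(\mathbf x)^\gamma}.$$

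The quantity $A_\theta$ is the part of the $k$th moment that the clean errors can place far in the tails.

Let $\mathcal D$ be the set of measurable $\Delta:\mathbb R\to\mathbb R^p$ with $|\Delta(t)-P(t)|_\infty\le L|t|^s$ for some vector polynomial $P$ of degree at most $m$. Let $f_U$ be the density of $U$, and put $Q(d\mathbf x)=f_U(u_0)P(\mathbf X\in d\mathbf x\mid U=u_0)$. For $a>0$ consider the convex problem

$$\text{minimize }\iint w_\theta(\mathbf x)|\mathbf x^T\Delta(t)|^q\,Q(d\mathbf x)\,dt\quad\text{over }\Delta\in\mathcal D,\ \Delta_1(0)=a. \tag{4}$$

The scaling $\Delta\mapsto a\Delta(\cdot/a^{1/s})$ shows that its value has the form $I(\theta)a^{q+1/s}$. The estimator for tolerance $ar$ is computed as follows.

- **Step 1.** Use a fixed fraction $\varrho$ of the sample, of size $n_1$, to compute $\tilde\xi$ with $T=r^{-1/(k-1)}$. Let $\tilde Q$ put mass $(2n_1h)^{-1}$ at each $\mathbf X_i$ of this subsample with $|t_i|\le1$.

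- **Step 2.** Solve (4) with $(\tilde\theta,\tilde Q)$. For the solution $\Delta$, put
$$K(t,\mathbf x)=w_{\tilde\theta}(\mathbf x)|\mathbf x^T\Delta(t)|^{q-1}\operatorname{sign}\{\mathbf x^T\Delta(t)\},\qquad \kappa=\iint Kx_1\,d\tilde Q\,dt.$$
If $\int\mathbf x\mathbf x^Td\tilde Q$ is singular, stop and return $\tilde\theta_1$.

- **Step 3.** Give each remaining observation with $K(t_i,\mathbf X_i)\neq0$ its own threshold,
$$\delta_i=r\varphi'(\mathbf X_i^T\tilde\theta)|\mathbf X_i^T\Delta(t_i)|,\qquad T_i=\{qA_{\tilde\theta}(\mathbf X_i)/(\gamma\delta_i)\}^{1/(k-1)}.$$

- **Step 4.** With $\psi_T(y)=\operatorname{sign}(y)\{|y|-T^{1-k}(|y|-\sqrt T)_+^k\}_+$, sum over these observations to obtain
$$\hat b=\tilde\theta_1+\frac1{(n-n_1)h\kappa}\sum_i\frac{K(t_i,\mathbf X_i)}{\varphi'(\mathbf X_i^T\tilde\theta)}\,\psi_{T_i}\{Y_i-\varphi(Z_i^T\tilde\xi)\}. \tag{5}$$

## 3 Asymptotic theory

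We use the following conditions.

**C1.** The law of $(\mathbf X,U)$ is fixed and $\mathbf X$ is bounded. At $u_0$, the density $f_U$ is continuous and positive, the law of $\mathbf X$ given $U=u$ is weakly continuous, and $E(\mathbf X\mathbf X^T\mid U=u_0)$ is positive definite.

**C2.** $\varphi\in C^2(\mathbb R)$ with $\varphi'>0$, and $v\circ\varphi\in C^1(\mathbb R)$ is positive.

**C3.** $\boldsymbol b\in\mathcal B$.

**C4.** $\varepsilon\le1/2$, and $M>\sup v(\mu)^{k/2}$, the supremum being over the means allowed by C1 and C3.

**C5.** In Model R, $G$ has an absolutely continuous density $f$ with $\int(1+y^2)f'(y)^2/f(y)\,dy\le C_G$, where $C_G$ does not depend on $n$.

Condition C5 asks for finite Fisher information for location and scale. All normal and $t$ laws satisfy it. For either model, define

$$\mathcal R_n(t)=\inf_{\hat b}\sup\max\big[P\{\hat b>b_1(u_0)+t\},\,P\{\hat b<b_1(u_0)-t\}\big].$$

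The infimum is over all estimators, and the supremum is over $\boldsymbol b$ and the unknown error laws. We call $r_n$ the *minimax rate* if $\liminf_n\mathcal R_n(ar_n)>0$ for some $a>0$ and $\lim_{a\to\infty}\limsup_n\mathcal R_n(ar_n)=0$.

**Theorem 1** *Assume C1–C5 in Model R, where $\varepsilon$ and $G$ may depend on $n$. The minimax rate is the unique solution $r_n$ of*

$$n\,r^{2+1/s}=1+\varepsilon\,\tau\big(r^{-1/(k-1)}\big). \tag{6}$$

*In particular, for fixed $G$ and fixed $\varepsilon>0$, the rate $n^{-s/(2s+1)}$ is attainable if and only if $G$ has finite variance.*

**Theorem 2** *Assume C1–C5 and (3) in Model R, with $\varepsilon$ and $G$ fixed. Then $I_*=\min_\Theta I(\theta)$ is positive and finite, and for every $a>0$,*

$$\lim_{n\to\infty}\mathcal R_n\big(a\,n^{-s/(qs+1)}\big)=\Phi\Big(-\sqrt{I_*\,a^{q+1/s}}\Big), \tag{7}$$

*where $\Phi$ is the standard normal distribution function. The limiting maximum risk of (5) is at most the right side with $I_*$ replaced by $(1-\varrho)I_*$.*

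**Theorem 3** *Assume C1–C4 in Model A. The minimax rate is $n^{-s/(q_*s+1)}$, where*

$$q_*=2+\frac{2-\nu}{k_*-1},\qquad k_*=\min(k,\,3+\nu). \tag{8}$$

*If the clean errors are also required to satisfy $|e_0|\le4\sqrt{v(\mu)}$, the minimax rate is given by (8) with $k_*=3+\nu$.*

The lower bounds allow $\sigma^2$ and the design law to be known. Those in Theorems 1 and 3 use smooth bump functions, so these two theorems also hold over the corresponding Hölder balls. The constant in Theorem 2 is specific to the Taylor class.

## 4 Examples

### 4.1 Contamination by $t$ laws

Take $s=2$, the setting of local linear fitting. For a $t$ law with $\nu$ degrees of freedom, $\tau(T)$ has order $1$, $\log T$ or $T^{2-\nu}$ according as $\nu>2$, $\nu=2$ or $\nu<2$. Table 1 lists the resulting rates. Its fifth row is justified after the proof of Theorem 1.

**Table 1** Minimax rates for $s=2$ and fixed $\varepsilon\in(0,1/2]$

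| Model | Outliers | Clean errors | Rate |
|---|---|---|---|
| R | $t_\nu$, $\nu>2$ | $k\ge2$ | $n^{-2/5}$ |
| R | $t_2$ | $k\ge2$ | $(\log n/n)^{2/5}$ |
| R | Cauchy | $k=2$ | $n^{-2/7}$ |
| R | Cauchy | $k=4$ | $n^{-6/17}$ |
| R | Cauchy | bounded by $4\sqrt v$ | $n^{-2/5}$ |
| A | $\nu=1$ | $k\ge4$, or bounded by $4\sqrt v$ | $n^{-6/17}$ |
| A | $\nu=0$ | $k\ge3$, or bounded by $4\sqrt v$ | $n^{-2/7}$ |

Thus, with a fourth moment on the clean errors, Cauchy contamination permits consistent estimation, but no estimator recovers the NIWQL rate uniformly. If the Cauchy fraction in Model R tends to zero, (6) with $k=4$ shows that $n^{-2/5}$ is attainable exactly when $\varepsilon_n=O(n^{-2/15})$.

### 4.2 An explicit constant

Let $p=1$, $X=1$, $V=1$, $s=2$ and $k=4$, with the identity link. For Cauchy outliers of scale $c$ we have $\lambda=\varepsilon c/\pi$ and $q=7/3$. By uniqueness and symmetry, the solution of (4) is $(a-Lt^2)_+$. Hence

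$$I_*=\frac{4\pi f_U(u_0)\int_{-1}^1(1-t^2)^{7/3}dt}{7^{4/3}\,\varepsilon c\,L^{1/2}\{(1-\varepsilon)(M-\sigma^4)\}^{1/3}} .$$

The kernel in (5) is the Epanechnikov kernel raised to the power $4/3$. To first order, a residual $y$ receives the weight $(1-|y/T_i|^3)_+$.

## 5 Concluding remarks

The breakdown under Cauchy contamination observed by Zhao et al. (2016) can be repaired only in part. A small skewed piece of the clean law can move the mean while hiding among the outliers. When outliers are added, they can themselves carry the skewness of bounded errors into the tails.

The lower bounds use skewed clean errors, which the quasi-likelihood model permits. They do not apply if the clean errors are known to be symmetric. Theorem 3 also uses error laws that vary rapidly with $U$. We have not determined the rate when these laws vary smoothly, nor the exact constant in Model A. Our estimators are tuned with the parameters of the model class.

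## Appendix

Constants $c,C$ do not depend on $n$. All order symbols are uniform over the model and over the covariate values concerned. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and $\langle y\rangle$ for the unit mass at $y$.

### Preliminary results

**Lemma 1** *Assume C1–C4 in either model. Let $r\to0$ and $nh\to\infty$, and let $T$ exceed a sufficiently large constant. Suppose that*

$$|E\{\chi_T(e)\mid\mathbf X,U\}|\le Cr,\qquad E\{\chi_T(e)^2\mid\mathbf X,U\}\le Cnhr^2. \tag{9}$$

*Then $\tilde\xi-\xi_0=O_p(r)$, where $\xi_0=(\boldsymbol b(u_0),h\boldsymbol c_1,\dots,h^m\boldsymbol c_m)$.*

*Proof* For $|t_i|\le1$ we have $Y_i-\varphi(Z_i^T\xi_0)=e_i+O(r)$. Since $|\chi_T'|\le1$, (9) and Chebyshev's inequality give $S(\xi_0)=O_p(nhr)$.

Let $W_i=1$ if $|e_i|\le T/20$, and $W_i=-1/4$ otherwise. All fitted means are bounded. So, for large $T$, the slope of $\chi_T$ between any two residuals of observation $i$ is at least $W_i$. Therefore

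$$(\xi-\xi_0)^T\{S(\xi_0)-S(\xi)\}\ge nh\,(\xi-\xi_0)^T\Gamma(\xi)(\xi-\xi_0),$$

where

$$\Gamma(\xi)=\frac1{nh}\sum_{|t_i|\le1}W_iZ_iZ_i^T\int_0^1\varphi'\big[Z_i^T\{\xi_0+z(\xi-\xi_0)\}\big]dz .$$

As $\varepsilon\le1/2$, we have $P(W_i=1\mid\mathbf X_i,U_i)\ge0.4$ for large $T$, and so $E(W_i\mid\mathbf X_i,U_i)\ge1/4$. By C1, the smallest eigenvalue of $E\Gamma(\xi)$ is at least some $c>0$.

The entries of $\Gamma(\xi)$ have variance $O(1/(nh))$ and Lipschitz constant $O_p(1)$ in $\xi$. A finite net then shows that its smallest eigenvalue is at least $c/2$ throughout $\Xi$, with probability tending to one. On that event,
$$(c/2)\,nh\,|\tilde\xi-\xi_0|\le|S(\xi_0)|+|S(\tilde\xi)|\le2|S(\xi_0)|.\qquad\square$$

**The two hypotheses.** All lower bounds use

$$\boldsymbol b^\pm(u)=\theta\pm r\Delta\{(u-u_0)/h\},$$

where $\theta$ is interior to $\Theta$ and $\Delta\in\mathcal D$ is bounded with compact support. Since $h^s=r$, both functions belong to $\mathcal B$ for large $n$.

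Let $\mathbb P_\pm$ be laws of the sample, or mixtures of such laws, with coefficients $\boldsymbol b^\pm$. Considering the event $\{\hat b>\theta_1\}$ gives

$$\mathcal R_n(t)\ge\tfrac12\{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\}\qquad\text{for }t<r\Delta_1(0). \tag{10}$$

For product laws with conditional response laws $P_\pm$, we have $\mathrm{TV}^2\le nE\,H^2(P_+,P_-)$.

At a given $(\mathbf x,u)$, we measure $Y$ from the midpoint of the two means. With $t=(u-u_0)/h$, the means become $\pm\delta$, where

$$\delta=r\varphi'(\mathbf x^T\theta)\,\mathbf x^T\Delta(t)\{1+o(1)\}. \tag{11}$$

The two clean variances $v_\pm$ differ by $O(|\delta|)$, and we put $v_0=\min(v_+,v_-)$. Where $\delta=0$, we use the same response law under both hypotheses.

By the *bump of height $a$* we mean $\Delta=(a\Delta_0,0,\dots,0)^T$, where $\Delta_0$ is a fixed smooth function of compact support that equals one near zero. It belongs to $\mathcal D$ for small $a$. Then $|\delta|\le Car$, and $\delta=0$ outside a set of probability $O(h)$.

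**Hiding the shift of the outliers.** In Model R the outliers have densities $f_\pm(y)=f(y\mp\delta)$. Let $\bar f=\max(f_+,f_-,f)$, and define

$$dN_\pm=\varepsilon(\bar f-f_\pm)1_{[-T,T]}\,dy,\qquad \delta'=(1-\varepsilon)\delta-\int y\,dN_+ .$$

The measures $N_\pm$ are reflections of each other. By C5 and the Cauchy–Schwarz inequality, $\int(1+|y|)|f'|\le C$. Also $\bar f(y)-f_\pm(y)\le\int_{-|\delta|}^{|\delta|}|f'(y-z)|dz$. Thus, for $|\delta|\le1\le T$,

$$N_+(\mathbb R)\le C|\delta|,\qquad |\delta'|\le C|\delta|,\qquad\int|y|^kdN_+\le C|\delta|T^{k-1}. \tag{12}$$

If $G$ is fixed, $\delta\to0$ and $T\to\infty$, dominated convergence improves this to

$$\delta'\sim\delta,\qquad \int|y|^kdN_+=o(|\delta|T^{k-1}). \tag{13}$$

For the first relation, note that $\bar f$ and $f$ are even. Hence $\int y\,dN_+=\varepsilon\int_0^\delta\int_{-T}^Tyf'(y-z)\,dy\,dz$, and the inner integral tends to $-1$.

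**Lemma 2** *Assume C1–C5. Let $\delta\to0$, $|\delta|T^{k-1}=O(1)$ and $\varepsilon\tau(T)\to\infty$. Let $\psi$ be bounded, odd and supported in $[-T,T]$, with $\int y\psi\,dG>0$. Put*

$$\zeta=\frac{2\delta'\psi}{\varepsilon\int y\psi\,dG},\qquad dD_\pm=\varepsilon\max(\pm\zeta,0)\,dG.$$

*Suppose that $\varepsilon\int\zeta^2dG\to0$ and, for a fixed $\eta\in(0,1)$,*

$$\int|y|^kd(D_++N_+)\le(1-\eta)A_\theta(\mathbf x)+o(1). \tag{14}$$

*Then for large $n$ there are response laws $P_\pm$ of Model R, with clean means $\pm\delta$ and clean variances $v_\pm$, and a law $P_-'$, such that*

$$H^2(P_-,P_-')\le\frac{C\delta^2}{T^2},\qquad H^2(P_+,P_-')\le\frac\varepsilon4\int\zeta^2dG+\frac{C\delta^2}{\varepsilon\tau(T)^2}. \tag{15}$$

*Proof* Let $\tau_4=\int_{-T}^Ty^4dG$, so that $\tau_4\ge\tau(T)^2$. The symmetric measure $dB=\tau_4^{-1}y^21_{[-T,T]}dG$ has second moment one and mass at most $1/\tau(T)$.

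Put $\alpha_\pm=(1-\varepsilon)(v_\pm-v_0)=O(|\delta|)$, and fix a small $\beta_0>0$. Define the clean response laws $F_\pm$ by

$$(1-\varepsilon)F_\pm=D_\pm+N_\pm+\alpha_\pm B+\{\beta_0-\alpha_\pm B(\mathbb R)\}\langle0\rangle+\beta_1\frac{\langle z\rangle+\langle-z\rangle}2, \tag{16}$$

where

$$\beta_1=1-\varepsilon-\beta_0-(D_++N_+)(\mathbb R),\qquad \beta_1z^2=(1-\varepsilon)(v_0+\delta^2)-\int y^2d(D_++N_+).$$

The mass of $D_++N_+$ tends to zero, by (12) and the Cauchy–Schwarz inequality. For $k>2$ its second moment also tends to zero, by (14) and Hölder's inequality, so $z^2>0$. For $k=2$, (14) gives $z^2>0$ directly.

Since $\int y\,dD_+=\delta'$, the $F_\pm$ are probability laws with means $\pm\delta$ and variances $v_\pm$. For $k=2$ the moment bound now follows from C4. For $k>2$, we have $\alpha_\pm\int|y|^kdB=O(|\delta|T^{k-2})=o(1)$, and hence

$$(1-\varepsilon)\int|y|^kdF_\pm\le(1-\eta)A_\theta+(1-\varepsilon)v_0^{k/2}\Big(\frac{1-\varepsilon}{1-\varepsilon-\beta_0}\Big)^{k/2-1}+o(1).$$

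For small $\beta_0$ this is below $(1-\varepsilon)M$ by a fixed margin. Centering changes it by $o(1)$. Thus $dP_\pm=(1-\varepsilon)dF_\pm+\varepsilon f_\pm dy$ defines admissible laws.

Obtain $P_-'$ from $P_-$ by replacing $\varepsilon f_-$ with $\varepsilon f_+$ on $|y|>T$. By symmetry this preserves mass, and

$$H^2(P_-,P_-')\le\delta^2\int_{|y|>T-|\delta|}f'^2/f\le C\delta^2/T^2 .$$

On $[-T,T]$, the absolutely continuous parts of $P_+$ and $P_-'$ both have density at least $\varepsilon f$. Their difference is

$$\{\varepsilon\zeta(y)+(\alpha_+-\alpha_-)y^2/\tau_4\}f(y). \tag{17}$$

The two terms have opposite parity, so these parts contribute at most $(\varepsilon/4)\int\zeta^2dG+C\delta^2/(\varepsilon\tau_4)$ to $H^2$. The atoms differ only at zero, which contributes $O\{\delta^2/\tau(T)^2\}$. $\square$

### Proof of Theorem 1

The left side of (6) increases in $r$, and the right side is continuous and nonincreasing. So there is a unique solution $r$. It tends to zero because $\tau(T)\le T^2$. Put $T=r^{-1/(k-1)}$, so that $nhr^2=1+\varepsilon\tau(T)$.

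*Upper bound.* By symmetry $\int\chi_TdG=0$. Since $F$ has mean zero,
$$\Big|\int\chi_TdF\Big|\le2\int_{|y|>T/10}|y|\,dF\le CT^{1-k}=Cr.$$
Also $E\{\chi_T(e)^2\mid\mathbf X,U\}\le C+\varepsilon\tau(T)$. Lemma 1 applies.

*Lower bound.* Use the bump of height $a$. Since $\mathcal R_n$ is nonincreasing, it suffices to treat subsequences on which $\varepsilon\tau(T)$ is bounded or tends to infinity.

In the bounded case, add a small independent variable with a $\cos^2$ density to a random sign, and standardize the sum. The resulting law has finite information for location and scale, and its $k$th absolute moment is as close to one as desired. Take the clean laws from its location–scale family. By C5 and the convexity of $H^2$, we have $H^2(P_+,P_-)\le C\delta^2$. Hence $nEH^2\le Ca^2nhr^2\le Ca^2$.

In the unbounded case, take $\psi(y)=y1_{[-T,T]}(y)$ in Lemma 2. Then

$$\varepsilon\int\zeta^2dG=\frac{4\delta'^2}{\varepsilon\tau(T)},\qquad\int|y|^kdD_+\le|\delta'|T^{k-1}\le Ca .$$

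With (12), this gives (14) for small $a$. Since $\varepsilon\tau(T)\le T^2$, (15) yields $H^2(P_+,P_-)\le C\delta^2/\{\varepsilon\tau(T)\}$. Again $nEH^2\le Ca^2$.

In both cases (10) gives the lower bound when $a$ is small. Finally, for fixed $G$ and $\varepsilon>0$, the right side of (6) stays bounded exactly when $G$ has finite variance. $\square$

If the clean errors are bounded by $4\sqrt v$, a large constant $T$ makes the first expectation in (9) zero. Lemma 1 then gives the rate $n^{-s/(2s+1)}$, and the location–scale construction above gives the matching lower bound. This proves the fifth row of Table 1.

### Proof of Theorem 2

We first record the properties of (4).

**Lemma 3** *Problem (4) has a solution $\Delta$, unique up to null sets, and its value $J$ is positive. The solution is bounded and has bounded support, uniformly over $\theta\in\Theta$ and over measures $Q$ on the range of $\mathbf X$ with bounded mass and $\int\mathbf x\mathbf x^TdQ\ge c\mathbf I_p$. Let $K$ and $\kappa$ be formed from $(\theta,Q)$ as in Step 2. Then*

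$$\iint K\,\mathbf x^TP\,dQ\,dt=\kappa P_1(0),\qquad\Big|\iint K\,\mathbf x^T\rho\,dQ\,dt\Big|\le\kappa a-J \tag{18}$$

*for every vector polynomial $P$ of degree at most $m$ and every measurable $\rho$ with $|\rho(t)|_\infty\le L|t|^s$.*

*Proof* The function $\ell(\mathbf z)=\int w_\theta|\mathbf x^T\mathbf z|^qdQ$ is strictly convex and continuously differentiable, and $\ell(\mathbf z)\asymp|\mathbf z|^q$. For a given polynomial $P$, the best $\Delta(t)$ minimizes $\ell$ over the cube $P(t)+L|t|^s[-1,1]^p$. It vanishes for large $|t|$, because $m<s$.

The resulting integral is a finite convex function of $P$, and it is at least $c\int_{-1}^1(|P(t)|_\infty-L)_+^qdt$. It therefore has a minimizer on $\{P_1(0)=a\}$, with uniformly bounded coefficients. This gives the bounds on $\Delta$, and also $J\ge c>0$. Strict convexity gives uniqueness.

The first-order condition is

$$\iint K\,\mathbf x^T(\Delta^\circ-\Delta)\,dQ\,dt\ge0\qquad\text{for all }\Delta^\circ\in\mathcal D\text{ with }\Delta_1^\circ(0)=a.$$

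It holds even when $\Delta^\circ$ has an infinite objective, since setting $\Delta^\circ$ to zero outside a large interval keeps it in $\mathcal D$. The choices $\Delta^\circ=\Delta\pm P$ with $P_1(0)=0$ give the equality in (18). The choices $\Delta^\circ=(a,0,\dots,0)^T\pm\rho$ give the inequality. $\square$

In particular $\kappa\ge J/a$. Also $I(\theta)$ is continuous, since $w_{\theta'}/w_\theta\to1$ uniformly as $\theta'\to\theta$. Hence $0<I_*<\infty$.

Next, let
$$\psi^0_T(y)=y(1-|y/T|^{k-1})_+,\qquad\Omega(T)=\frac{4\lambda T^{2-\nu}}{(k-1)\gamma(q-1)q}.$$
Direct integration using (3) gives, as $T\to\infty$,

$$\varepsilon\!\int(\psi_T^0)^2dG\sim\Omega,\qquad\varepsilon\!\int y\psi_T^0\,dG\sim\frac q2\Omega,\qquad\varepsilon\!\int|y|^k|\psi_T^0|\,dG\sim\frac\gamma2T^{k-1}\Omega. \tag{19}$$

If $T^{k-1}=qA_\theta(\mathbf x)/(\gamma|\delta|)$, the definition of $w_\theta$ gives the identity

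$$\frac{4\delta^2}{q^2\Omega(T)}=w_\theta(\mathbf x)\Big|\frac{\delta}{\varphi'(\mathbf x^T\theta)}\Big|^q. \tag{20}$$

Note also that $nhr^q=1$.

*Lower bound.* Fix $a'>a$, $\eta\in(0,1)$ and an interior $\theta$. Let $\Delta$ solve (4) with $a'$ in place of $a$. At each covariate value with $\delta\ne0$, apply Lemma 2 with

$$T^{k-1}=(1-\eta)qA_\theta(\mathbf x)/(\gamma|\delta|),\qquad\psi=\psi_T^0 .$$

Here $T\to\infty$ uniformly. By (13) and (19),

$$\int|y|^kd(D_++N_+)=(1-\eta)A_\theta+o(1),\qquad\frac\varepsilon4\int\zeta^2dG\sim\frac{4\delta^2}{q^2\Omega(T)} .$$

So the hypotheses of the lemma hold. The terms $\delta^2/T^2$ and $\delta^2/\tau(T)^2$ in (15) are $o(|\delta|^q)$. Replacing $P_-$ by $P_-'$ therefore changes the law of the sample by $o(1)$ in total variation. Moreover, (11), (20) and C1 give

$$\limsup_n nE\,H^2(P_+,P_-')\le(1-\eta)^{-\gamma}I(\theta)a'^{\,q+1/s}=:J'.$$

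The ratio $dP_+/dP_-'$ tends to one uniformly. Indeed, in (17),
$$\sup|\zeta|=O(|\delta|T^{\nu-1})=O(T^{\nu-k}),\qquad|\delta|T^2/\tau_4=O(|\delta|T^{\nu-2}),$$
and both atoms at zero tend to $\beta_0$.

Pass to a subsequence on which $nEH^2\to J''\le J'$. By Taylor expansion and the Lindeberg theorem, the log likelihood ratio of the sample converges to $N(\pm2J'',4J'')$ under the two laws. Hence $1-\mathrm{TV}\to2\Phi(-\sqrt{J''})$, and (10) gives $\liminf\mathcal R_n(ar)\ge\Phi(-\sqrt{J'})$. Now let $\eta\downarrow0$ and $a'\downarrow a$, and let $\theta$ approach a minimizer of $I$.

*Upper bound.* For large $T$, the function $\psi_T$ is odd, uniformly Lipschitz, supported in $[-2T,2T]$ and equal to the identity on $[-\sqrt T,\sqrt T]$. It also satisfies

$$|\psi_T(y)|\le|y|,\qquad T^{-1}\psi_T(Ty)\to\psi_1^0(y),\qquad|\psi_T(y)-y|\le T^{1-k}|y|^k1\{|y|>\sqrt T\}.$$

For $k>2$, Jensen's inequality gives

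$$\int_{|y|>\sqrt T}|y|^kdF\le M-\Big(\int_{|y|\le\sqrt T}y^2dF\Big)^{k/2}=M-v^{k/2}+o(1).$$

For $k=2$ the left side is at most $v$. Let $\theta=\boldsymbol b(u_0)$. Uniformly for $|z|\le1$ and $U-u_0=O(h)$, we obtain

$$\begin{aligned}
|E\{\psi_T(e+z)\mid\mathbf X,U\}-z|&\le\{A_\theta(\mathbf X)+o(1)\}T^{1-k}+o(|z|),\\
E\{\psi_T(e+z)^2\mid\mathbf X,U\}&\sim\Omega(T).
\end{aligned}\tag{21}$$

Condition on the first subsample. By Lemma 1, $\tilde\xi-\xi_0=O_p(r)$, and $\tilde Q\to Q$ weakly in probability. Outside an event of arbitrarily small probability, we may therefore assume that $\tilde Q\to Q$ and that

$$\mathbf X_i^T\boldsymbol b(U_i)-Z_i^T\tilde\xi=r\mathbf X_i^T\{P(t_i)+\rho(t_i)\}.$$

Here $P$ is a polynomial with bounded coefficients, $rP_1(0)=b_1(u_0)-\tilde\theta_1$, and $|\rho(t)|_\infty\le L|t|^s$.

By Lemma 3, the integrands below have bounded support in $t$ and are bounded and equicontinuous in $\mathbf x$. Thus the local design law can be replaced by $\tilde Q$ with error $o(1)$. The value $\tilde J$ of the problem in Step 2 satisfies $\tilde J\ge I_*a^{q+1/s}-o(1)$.

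Put $\mathcal E=\{\hat b-b_1(u_0)\}/r$. Since $A_{\tilde\theta}(\mathbf X_i)T_i^{1-k}=\gamma\delta_i/q$, (18) and (21) give

$$|E\mathcal E|\le\frac{\kappa a-\tilde J}\kappa+\frac\gamma q\frac{\tilde J}\kappa+o(1)=a-\frac{2\tilde J}{q\kappa}+o(1).$$

By (20) and (21),

$$\operatorname{Var}\mathcal E=\frac{4\tilde J}{(1-\varrho)q^2\kappa^2}+o(1).$$

Each summand of $\mathcal E$ is at most $C|K|T_i/(nhr)\le Cr^{(k-\nu)/(k-1)}\to0$ in absolute value. Here we used
$$q-1-\frac1{k-1}=\frac{k-\nu}{k-1}>0.$$
The Berry–Esseen theorem now bounds both $P(\mathcal E>a)$ and $P(\mathcal E<-a)$ by $\Phi(-\{(1-\varrho)\tilde J\}^{1/2})+o(1)$. This proves the assertion about (5), and $\varrho\downarrow0$ gives (7). $\square$

### Proof of Theorem 3

Put $r=n^{-s/(q_*s+1)}$ and $T=\lceil r^{-1/(k_*-1)}\rceil$, so that $nhr^2\asymp T^{2-\nu}$.

*Upper bound.* Expectations in this part are conditional on the covariates. The tail condition gives
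$$E\chi_T(e)^2\le2v+2E\min(e_1^2,T^2)\le CT^{2-\nu}.$$
The functions $\chi_T$ and $\chi_T''$ are odd, $e_1$ is symmetric, and $e_0$ is centered and independent of $e_1$. Therefore

$$E\chi_T(e)=E\big\{\chi_T(e_1+e_0)-\chi_T(e_1)-e_0\chi_T'(e_1)-\tfrac12e_0^2\chi_T''(e_1)\big\}.$$

If $|e_0|>T/20$, the expression in braces is at most $Ce_0^2/T$ in absolute value. If $|e_0|\le T/20$, it is at most $C|e_0|^3/T^2$, and it vanishes unless $|e_1|>T/20$. Hence

$$|E\chi_T(e)|\le CT^{1-k}+CT^{-2-\nu+(3-k)_+}\le CT^{1-k_*}\le Cr .$$

Lemma 1 applies. For bounded clean errors, the same argument can be run with $k=3+\nu$.

*Lower bound.* Use the bump of height $a$, and measure the response in units of $\sqrt{v_0}$. We still write $\pm\delta$ for the means. We first treat both clean variances as one, and allow a response law to be a mixture of two admissible laws. Steps 4 and 5 remove these simplifications.

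*Step 1: clean laws with a prescribed odd part.* Fix a small $c_0>0$. Let $D$ be an odd signed measure on $\mathbb Z$ with first moment $\delta$ and $\int|y|^kd|D|\le c_0$. Define

$$\Lambda[D]=D+|D|+c_0\frac{\langle2\rangle+\langle-2\rangle}2+\alpha\frac{\langle1\rangle+\langle-1\rangle}2+\beta\langle0\rangle,$$

where
$$\alpha=1+\delta^2-4c_0-\int y^2d|D|,\qquad\beta=3c_0-\delta^2+\int(y^2-1)\,d|D|.$$

For large $n$ we have $\alpha\ge1/2$ and $\beta\ge0$. Then $\Lambda[D]$ is a probability law with mean $\delta$, variance one and odd part $D$. Its $k$th absolute central moment is at most $1+O(c_0)+o(1)$. For small $c_0$ it meets the moment bound with a margin, by C4.

*Step 2: a response law whose odd part is spread out.* Let $\Pi$ be the probability law on $\mathbb Z$ with $\Pi(j)\propto(T-|j|)_+^2$. With a small constant $\omega_0>0$, put

$$\omega=\omega_0T^{-\nu},\qquad G_0=(1-\omega)\langle0\rangle+\omega\Pi,$$
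$$d_1=\tfrac12(\langle1\rangle-\langle-1\rangle),\qquad d_2=\langle1\rangle-2\langle0\rangle+\langle-1\rangle .$$

We construct a mixture $P_+$ such that

$$\text{the odd part of }P_+\text{ is }\delta\,d_1*\Pi,\qquad P_+(j)\ge\frac\omega8\{\Pi(j-1)+\Pi(j+1)\}. \tag{22}$$

If $k_*=k<3+\nu$, take

$$P_+=\tfrac12\Lambda[\delta d_1]*G_0+\tfrac12\Lambda\big[\delta\{(2-\omega)d_1*\Pi-(1-\omega)d_1\}\big].$$

The measure $d_1*\Pi$ has first moment one, support in $[-T,T]$ and masses $O(T^{-2})$. Since $|\delta|T^{k-1}\le Ca$, Step 1 applies for small $a$. Adding the odd parts gives the first assertion of (22), and $\alpha\ge1/2$ gives the second.

If $k_*=3+\nu$, choose a constant $c_1>0$ with $c_1\int|y|^kd|d_1*d_2|\le c_0/2$. Define the even signed measure

$$\Psi(j)=\frac{\delta(1-\omega)}{c_1}\sum_i\Pi(i)(i-|j|)_+ .$$

The second difference of the sum is $\Pi(j)$ for $j\ne0$, and $\Pi(0)-1$ for $j=0$. Hence

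$$\delta G_0+c_1d_2*\Psi=\delta\Pi. \tag{23}$$

Since $\Pi(j)$ decreases in $|j|$ and $rT^2\asymp T^{-\nu}$, for small $a$ we have

$$|\Psi(j)|\le c_1^{-1}|\delta|T^2\Pi(j)\le\omega\Pi(j)/2 .$$

So $G_0\pm\Psi$ are nonnegative and symmetric. Take

$$P_+=\tfrac12\Lambda[\delta d_1+c_1d_1*d_2]*(G_0+\Psi)+\tfrac12\Lambda[\delta d_1-c_1d_1*d_2]*(G_0-\Psi).$$

Step 1 applies because $d_1*d_2$ has first moment zero. This law is a mixture with weights $\{1\pm\Psi(\mathbb Z)\}/2$ and outlier laws $(G_0\pm\Psi)/\{1\pm\Psi(\mathbb Z)\}$. Its odd part is $d_1*(\delta G_0+c_1d_2*\Psi)$, so (23) and $\alpha\ge1/2$ give (22). Both clean response laws are supported on $\{-2,\dots,2\}$.

In either case, every outlier law is supported in $[-T,T]$ and has mass at most $3\omega$ away from zero. For small $\omega_0$ it satisfies the restrictions of Model A with a margin.

*Step 3: the distance.* Let $P_-$ be the reflection of $P_+$. It is a mixture of the same kind with clean mean $-\delta$. By (22),

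$$H^2(P_+,P_-)\le\frac{2\delta^2}\omega\sum_j\frac{\{\Pi(j-1)-\Pi(j+1)\}^2}{\Pi(j-1)+\Pi(j+1)}\le\frac{4\delta^2}\omega\sum_j\Big\{\sqrt{\Pi(j-1)}-\sqrt{\Pi(j+1)}\Big\}^2 .$$

The last sum has $O(T)$ nonzero terms, each $O(T^{-3})$. Thus $H^2\le C\delta^2/T^{2-\nu}$, and $nEH^2\le Ca^2$.

*Step 4: the variance function.* In the present units the required variances are $1+z_\pm$, with $0\le z_\pm=O(r)$. Let $B_\pm=\langle0\rangle+z_\pm d_2/2$, a symmetric law of variance $z_\pm$. Under hypothesis $\pm$, convolve the clean laws with $B_\pm$ and the outlier laws with $B_\mp$.

The clean variances are now exact, and the $k$th moments change by $o(1)$. An outlier changes by at most one unit, and only with probability $O(r)$. It exceeds one unit in absolute value only if it was already nonzero. So the restrictions of Model A still hold.

Both response laws have been convolved with the same law $B_+*B_-$, so their Hellinger distance has not increased. When $k_*=3+\nu$, the clean errors are bounded by $3+|\delta|$ units, and hence by $4\sqrt{v(\mu)}$.

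*Step 5: removing the mixtures.* We use a familiar randomization over fine cells; compare Robins and Ritov (1997). Divide $[0,1]$ into $n^3$ equal intervals and attach an independent uniform variable to each. At $(\mathbf x,u)$, use the first mixture component if the variable of the interval containing $u$ is below that component's weight. Otherwise use the second component. Every realization is a member of Model A with coefficients $\boldsymbol b^\pm$.

With probability $1-O(1/n)$, no two $U_i$ in the support of the bump share an interval. Given such a design, averaging over the uniform variables makes the responses independent with the mixture laws above. Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le Ca+o(1)$. Taking $a$ small in (10) completes the proof. $\square$
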